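# SUPREMA OF SYMMETRIC INFINITELY DIVISIBLE PROCESSES AND THE CENTRAL LIMIT THEOREM ON COUNTABLE CLASSES: A NONRANDOM APPROACH

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alexander's theorem decides the central limit theorem on a Vapnik-Červonenkis class by nonrandom conditions. We obtain nonrandom criteria for arbitrary countable classes. The expected supremum of an integrable symmetric infinitely divisible process without Gaussian part is equivalent, up to universal constants, to the value of a deterministic game plus a large jump term. When the Lévy measure is a mixture of two-sided exponential laws along lines, it is also equivalent to the sum of a majorizing measure functional, the value of a shattering game and the large jump term. Consequently, a countable class in $\mathcal L_2(P)$ with finite envelope and bounded means is Donsker if and only if it satisfies the majorizing measure condition and its shattering value is $o(\sqrt n)$. In particular, Alexander's criterion holds for such classes when they are V-Č major.

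*Key words and phrases:* central limit theorem; infinitely divisible process; majorizing measure; shattering.

## 1 Introduction and preliminaries

Alexander (1987) proved that a suitably measurable Vapnik-Červonenkis class with bounded means is Donsker exactly when it is pregaussian and its envelope $F$ satisfies $t^2P\{F>t\}\to0$. Romo (1993) gave a proof in which pregaussianness enters only through a majorizing measure. Neither condition refers to a random sample. For general classes, the characterizations of Giné and Zinn (1984) and Talagrand (1987b) depend on the geometry of the class on the sample; see also Talagrand (1988) for classes of sets.

A related difficulty arises for infinitely divisible processes. Bednorz and Martynek (2022), completing work of Talagrand (1993), decompose such a process into a part controlled by chaining and a part controlled by the expected supremum of a positive process. Park and Pham (2024) and Bednorz, Martynek and Meller (2022) show that large values of positive processes can be covered by simple events of small total probability.

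We give two-sided formulas in terms of games without chance moves. Throughout, the index class is countable, and the infinitely divisible processes are symmetric, integrable and without Gaussian part.

- Theorem 3.1 treats Poisson sums with exponential multipliers. Apart from large jumps, their size is determined by a majorizing measure functional and a shattering value. The constants are universal, and the Lévy measure need have no scaling property.
- Theorem 3.2 removes the V-Č hypothesis from the theorem of Alexander and Romo. The shattering value takes the place of the tail condition. Corollary 3.3 shows that the tail condition still suffices for weak V-Č major classes.
- Theorem 3.4 treats arbitrary symmetric Lévy measures, and empirical processes at each sample size, by means of a second game.

We now fix the notation. The letter $C$ denotes universal constants, and $\asymp$ means equivalence up to such constants. Let $(S,\mathcal S,\nu)$ be a $\sigma$-finite nonatomic measure space. If a measure has atoms, we first replace it by its product with Lebesgue measure on $[0,1]$. Let $\mathcal F$ be a countable class of measurable functions with $\int\min(|f|,f^2)\,d\nu<\infty$, and put
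$$\Delta=\sup_{f,g\in\mathcal F}|f-g|.$$

Let $Z_\nu$ be a Poisson process with intensity $\nu$; for the Poisson formulas we use, see Last and Penrose (2018). Give its points independent Rademacher signs $\varepsilon_z$ and independent multipliers $\xi_z$ with density $e^{-|x|}/2$. Define
$$X_f=\sum_{z\in Z_\nu}\xi_zf(z),\qquad Y_f=\sum_{z\in Z_\nu}\varepsilon_zf(z),$$
$$\mathcal X(\mathcal F,\nu)=E\sup_{f\in\mathcal F}X_f,\qquad \mathcal Y(\mathcal F,\nu)=E\sup_{f\in\mathcal F}Y_f .$$
The sums are $L_1$ limits of sums over sets of finite measure. Every countably indexed, integrable, symmetric infinitely divisible process without Gaussian part has the law of some $Y$.

Translating $\mathcal F$ by one of its elements changes neither expectation. By Jensen's inequality, discarding points by a rule that ignores the signs cannot increase them.

**DEFINITION 1.1.** For $h>0$ and a finitely supported probability $\mu$ on $\mathcal F$, put
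$$\varphi_h(f,g)=\int\min\Big(1,\frac{(f-g)^2}{h^2}\Big)d\nu,\qquad I_\mu(f,h)=-\log\sum_g\mu(g)e^{-\varphi_h(f,g)}.$$
The *majorizing measure functional* and the *large jump term* are
$$J(\mathcal F,\nu)=\sup_\mu\sum_f\mu(f)\int_0^\infty I_\mu(f,h)\,dh,$$
$$M(\mathcal F,\nu)=\int_0^\infty\min(1,\nu\{\Delta>u\})\,du=\sup_{\nu(A)\le1}\int_A\Delta\,d\nu.$$

We use the theorem of Talagrand (1987a) in the form involving Fernique's functional (Talagrand (2021), Chapter 3). If $G$ is a centered Gaussian process on a finite set, with canonical distance $d$ and closed balls $B_d$, then every probability $\mu$ on that set satisfies
$$\sum_f\mu(f)\int_0^\infty\Big(\log\frac1{\mu(B_d(f,u))}\Big)^{1/2}du\le CE\max_f G_f.\tag{1.1}$$
For a probability $P$, let $G^P$ be the isonormal process on $\mathcal L_2(P)$ and let $\rho$ be the $\mathcal L_2(P)$ distance. Part (b) of the next lemma is a case of the known lower bounds for infinitely divisible processes.

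**LEMMA 1.2.** (a) $M\le C\min(\mathcal X,\mathcal Y)$.

(b) $J\le C\mathcal X$.

(c) If $\mathcal F\subset\mathcal L_2(P)$, then $J(\mathcal F,nP)\le C\sqrt n\,E\sup_{\mathcal F}G^P$.

PROOF. Let $\nu(A)\le1$. Keep one randomly chosen point of $Z_\nu\cap A$, if there is one, and discard the rest of $Z_\nu$. This bounds $\mathcal X$ and $\mathcal Y$ below by $\frac12(1-e^{-1})\int_A\Delta\,d\nu$, which gives (a).

In the setting of (1.1), fix $f$ with $\mu(f)>0$. Put $H(u)=-\log\mu(B_d(f,u))$ and $u_k=\min\{u\ge0:H(u)\le4^k\}$, $k\in\mathbf Z$. For $h>2^{-k}u_k$,
$$\psi(h):=-\log\sum_g\mu(g)e^{-d(f,g)^2/h^2}\le2\cdot4^k.$$
Hence
$$\int_0^\infty\psi(h)\,dh\le8\sum_k2^ku_k\le16\int_0^\infty H(u)^{1/2}du.\tag{1.2}$$
Since $\varphi_h\le n\rho^2/h^2$ when $\nu=nP$, (1.1) and (1.2) give (c).

For (b) we may take $\nu$ finite, by monotone convergence. A multiplier $\xi_z$ has the law of $\sqrt{2\eta_z}$ times an independent standard normal variable, with $\eta_z$ standard exponential. Thus $X$ is conditionally Gaussian, with $d(f,g)^2=\sum2\eta_z(f-g)^2(z)$. The Poisson exponential formula gives
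$$Ee^{-d(f,g)^2/h^2}=\exp\Big(-\int\frac{2(f-g)^2}{h^2+2(f-g)^2}d\nu\Big)\le e^{-\frac23\varphi_h(f,g)}.$$
Two applications of Jensen's inequality give $E\psi(h)\ge\frac23I_\mu(f,h)$. Now apply (1.1) and (1.2) conditionally. ∎

By the *majorizing measure condition* we mean that some probability $\mu$ on $\mathcal F$ makes
$$\sup_{f\in\mathcal F}\int_0^\delta\Big(\log\frac1{\mu(B_\rho(f,u))}\Big)^{1/2}du\tag{1.3}$$
finite for $\delta=\infty$ and tend to zero as $\delta\to0$. By the theorems of Fernique and Talagrand (1987a), this is equivalent to $G^P$ having bounded, uniformly $\rho$-continuous paths on $\mathcal F$. It implies that $\mathcal F$ is totally bounded and that $E\sup_{\mathcal F_\delta}G^P\to0$ as $\delta\to0$, where
$$\mathcal F_\delta=\{f-g:f,g\in\mathcal F,\ \rho(f,g)\le\delta\}.$$

We call $\mathcal F$ *Donsker* if $\sqrt n(P_n-P)$, with $P_n$ the empirical measure, converges in law in $\ell^\infty(\mathcal F)$ to a Radon Gaussian limit.

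**PROPOSITION 1.3.** Let $\mathcal F\subset\mathcal L_2(P)$ be countable, with $F=\sup_{\mathcal F}|f|$ finite and $\sup_{\mathcal F}|Pf|<\infty$.

(a) If $\mathcal F$ is Donsker, then $t^2P\{F>t\}\to0$, the majorizing measure condition holds, and
$$\lim_{\delta\to0}\limsup_nn^{-1/2}\mathcal X(\mathcal F_\delta,nP)=0.$$

(b) The class $\mathcal F$ is Donsker if for each $\eta>0$ some finitely valued $\pi:\mathcal F\to\mathcal F$ satisfies
$$\limsup_nn^{-1/2}\mathcal X(\{\pm(f-\pi f):f\in\mathcal F\},nP)\le\eta.$$

With exactly $n$ observations, these are the standard necessary conditions, the multiplier theorem and the finite-dimensional approximation criterion; see van der Vaart and Wellner (1996), Sections 1.5, 2.3 and 2.9. Using a Poisson number $N$ of observations with mean $n$ changes the expected suprema by at most a factor 2, because $\Pr\{N\ge n\}\ge\frac12$ and $E\lceil N/n\rceil\le2$.

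## 2 Two games

The first game is built on the trees of Littlestone (1988). Attias et al. (2023) weight such trees by gaps, and Blanchard and Kpotufe (2025) study trees under distributional constraints. Here a point must be offered together with a whole set of alternatives of prescribed measure.

**DEFINITION 2.1.** A *split* of a finite class $V$ at $z$, with gap $h>0$, is a pair of nonempty subclasses $V^-,V^+$ such that
$$\min_{f\in V^+}f(z)\ge\max_{f\in V^-}f(z)+h.$$
A *position* is a pair $(V,D)$, where $V$ is finite and nonempty and $D=(D_j)_{j\ge1}$ is a sequence of measurable sets. A round of the *shattering game* has four steps.

1. Builder names a level $j\ge1$, a gap $h$ and a set $A\subset D_j$ with $\nu(A)=2^j$.
2. Spoiler picks $z\in A$.
3. Builder must present a split of $V$ at $z$ with gap $h$.
4. Spoiler replaces $V$ by $V^+$ or by $V^-$.

Builder scores $jh$, and $A$ is deleted from $D_j$, which gives a new sequence $D^{j,A}$. Builder may stop between rounds. The total score he can guarantee is defined, by induction on $\sharp V$, as
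$$L(V,D)=\max\Big(0,\ \sup_{j,h,A}\Big[jh+\min_{z\in A}\max_{\text{splits}}\min_\pm L(V^\pm,D^{j,A})\Big]\Big),\tag{2.1}$$
where an empty maximum is $-\infty$. The *shattering value* $L(\mathcal F,\nu)$ is the supremum of $L(V,(S,S,\dots))$ over finite $V\subset\mathcal F$.

By induction, $L(V,D)$ increases with $V$ and $D$, is translation invariant, and is unchanged when the $D_j$ are modified on null sets.

**LEMMA 2.2.** Let $\Psi$ be a nonnegative function of positions. Suppose that for every position, every move $(j,h,A)$ and every measurable choice of splits $V_z^\pm$ with gap $h$ at the points $z\in A$, some $z$ and some sign satisfy
$$\Psi(V_z^\pm,D^{j,A})+jh\le\Psi(V,D).$$
Then $L\le\Psi$.

PROOF. Use induction on $\sharp V$, with the splits that are optimal in (2.1). They can be chosen measurably, since $V$ has finitely many subclasses. ∎

Put
$$m(\mathcal F,\nu)=\sup\{jh:j\ge1,\ h>0,\ \nu\{\Delta\ge h\}\ge2^j\},\qquad\sup\emptyset=0.$$
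This bounds the score of any move that Builder can complete at every $z\in A$. Let $N(h,\mathcal F,W)$ be the largest number of functions in $\mathcal F$ of which any two differ by at least $h$ at some point of $W$.

**PROPOSITION 2.3.** (a) $L(\mathcal F,\nu)\le120\,\mathcal X(\mathcal F,\nu)$. More generally, if $\mathcal F=\bigcup_{k\le N}\mathcal F_k$, then
$$L(\mathcal F,\nu)\le120\Big(\max_k\mathcal X(\mathcal F_k,\nu)+m(\mathcal F,\nu)\log N\Big).$$

(b) If $\nu$ is finite, then
$$L(\mathcal F,\nu)\le3\sum_{j\ge1}j\int_0^\infty E\log N(h,\mathcal F,Z_{2^{-j}\nu})\,dh.$$

PROOF. We may take $\mathcal F$ finite. Then $m<\infty$, and we may assume $m>0$.

(a) Let $T_j=[j\log2,(j+1)\log2)$, so that $\Pr\{|\xi_z|\in T_j\}=2^{-j-1}$. Let $B(U,D)$ be the expected maximum of $X$ over $U$ when we keep only the points with $z\in D_j$ and $|\xi_z|\in T_j$ for some $j$. Set $B(\emptyset,D)=-\infty$. The function $B$ increases in both arguments and is nonnegative for nonempty $U$.

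Consider a move $(j,h,A)$. Suppose that $U$ has measurably chosen splits $U_z^\pm$ with gap $h$ at all points of a set $A'\subset A$ with $\nu(A')\ge2^{j-1}$. With probability at least $1-e^{-1/4}$ there is a point $z\in A'$ with $|\xi_z|\in T_j$. Keep one such point and discard the other points of $A$ with $|\xi_z|\in T_j$. Maximize over $U_z^+$ or $U_z^-$ according to the sign of $\xi_z$. Since $\frac12(1-e^{-1/4})\log2>1/15$, averaging over this sign gives
$$B(U,D)\ge\frac{jh}{15}+\min_{z\in A',\,\pm}B(U_z^\pm,D^{j,A}).\tag{2.2}$$

Now let splits $V_z^\pm$ be given on $A$, and fix $k$ with $V\cap\mathcal F_k\ne\emptyset$. For at least half of the $z\in A$, one of the two signs satisfies
$$B(V_z^\pm\cap\mathcal F_k,D^{j,A})\le B(V\cap\mathcal F_k,D)-jh/15.$$
Otherwise (2.2) would fail for $U=V\cap\mathcal F_k$.

Put $\Sigma(V,D)=\sum_k\exp(B(V\cap\mathcal F_k,D)/m)\ge1$ and $x=jh/(15m)\le1$. The average of $\Sigma(V_z^\pm,D^{j,A})$ over $z$ and the sign is at most
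$$\big(1-\tfrac14(1-e^{-x})\big)\Sigma(V,D)\le e^{-x/8}\Sigma(V,D).$$
Lemma 2.2 therefore applies to $\Psi=120m\log\Sigma$.

(b) Take
$$\Psi(V,D)=3\sum_jj\int_0^\infty E\log N(u,V,Z_{2^{-j}\nu}\cap D_j)\,du.$$
Given a move and its splits, let $z$ be a randomly chosen point of $Z_{2^{-j}\nu}\cap A$. If this set is empty, draw $z$ independently from the normalized measure on $A$.

Each packing number in $\Psi(V,D)$ is at least the geometric mean of the corresponding numbers for $(V_z^+,D^{j,A})$ and $(V_z^-,D^{j,A})$. At level $j$, for $u\le h$, it is at least their sum when $Z_{2^{-j}\nu}\cap A\neq\emptyset$. Thus $\Psi(V,D)$ exceeds the average of $\Psi(V_z^\pm,D^{j,A})$ by at least $3(1-e^{-1})jh\log2\ge jh$. Apply Lemma 2.2. ∎

In the other direction, we turn the value into a prediction rule, as in Littlestone's optimal algorithm. The rule abstains on a set of controlled measure.

**LEMMA 2.4.** Let $\nu$ be finite and let the functions in $V$ be bounded. Fix a position $(V,D)$, a level $j$ and a gap $h$. There is a measurable set $N_j$ with
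$$\nu(N_j)\le2^j+\nu(S\setminus D_j)$$
and with the following property. For $z\notin N_j$ there are a number $y(z)$ and a set $A(z)\subset D_j$ of measure $2^j$ such that each of the two classes
$$U=\{f\in V:\pm(f(z)-y(z))>h\}$$
is empty or satisfies $L(U,D^{j,A(z)})\le L(V,D)-jh$. Both maps are measurable, and $A(\cdot)$ takes countably many values.

PROOF. All the values involved are finite. Let $A\subset D_j$ have measure $2^j$. Call a nonempty $U\subset V$ *heavy* for $A$ if $L(U,D^{j,A})>L(V,D)-jh$. Let $R(A)$ be the measurable set of points at which no two heavy classes form a split with gap $h$.

Then $\nu(A\cap R(A))>0$. Otherwise $A\setminus R(A)$ would be a legal set with the same heavy classes, and in (2.1) it would be worth more than $L(V,D)$.

Choose a countable family of legal sets $A_i$ maximizing $\nu(\bigcup_iR(A_i))$, and let $N_j$ be the complement of this union. By maximality, $N_j\cap D_j$ contains no legal set. Since $\nu$ is nonatomic, $\nu(N_j\cap D_j)<2^j$.

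For $z\notin N_j$, let $A(z)$ be the first $A_i$ with $z\in R(A_i)$. Put
$$y(z)=\max_{U\text{ heavy for }A(z)}\ \min_{f\in U}f(z),$$
or $y(z)=0$ if there is no heavy class. The class $\{f:f(z)>y(z)+h\}$ is not heavy, by the definition of $y$. The class $\{f:f(z)<y(z)-h\}$ is not heavy either, since it would form a split with the maximizing $U$. ∎

Recording the mistakes of this rule gives a sample compression scheme in the sense of Littlestone and Warmuth (1986). Describing a point in a set of measure $2^j$ costs about $j$, which is the reason for the score $jh$.

**PROPOSITION 2.5.** Let $\nu$ and $\mathcal F$ be finite, with $0\in\mathcal F$ and $\Delta\le h_0$. Put $h_q=2^{-q}h_0$. Let $\tilde Z$ be a Poisson process with intensity $2\nu$ whose points carry independent uniform times $u_z\in(0,1)$. To each $f\in\mathcal F$ one can attach *records* $c_q(f)$, $q\ge1$, depending measurably on $\tilde Z$, with these properties.

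(a) Together with $\tilde Z$, the record $c_q(f)$ determines the earlier records, a set $O_q\subset\tilde Z$, a function $y_q$ on $\tilde Z$ and a number $\ell_q\ge0$. The sets $O_q$ increase with $q$, and $|f-y_q|\le h_q$ on $\tilde Z\setminus O_q$.

(b) For every $f$, we have $\sum_qh_q\ell_q\le C(L(\mathcal F,\nu)+M(\mathcal F,\nu))$.

(c) For every $q$, we have $E\sum_c\exp(\sharp O_q-\ell_q)\le1$, where $c$ runs over the distinct records $c_q(f)$, $f\in\mathcal F$.

PROOF. Start at the position $(\mathcal F,(S,S,\dots))$. In pass $q=1,2,\dots$, visit each $z\in\tilde Z$ at time $t=q-1+u_z$.

At such a visit, apply Lemma 2.4 at every level to the current position, with gap $h_q$. Let $j(z)+1$ be the first level $j$ with $z\in N_j$. It exists because $N_j=S$ when $2^j>\nu(S)$. If $j(z)=0$ or $\Delta(z)\le h_q$, put $y_q(z)=0$. Otherwise let $y_q(z)$ be the prediction of level $j(z)$.

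Suppose that $z$ has not yet been recorded and $|f(z)-y_q(z)|>h_q$. Then record the entry $(t,z,\sigma)$, where $\sigma$ is the sign of $f(z)-y_q(z)$. If moreover $j(z)\ge1$, move to the position
$$\big(\{g\in V:\sigma(g(z)-y_q(z))>h_q\},\ D^{j(z),A(z)}\big).\tag{2.3}$$
Let $c_q(f)$ be the list of entries up to time $q$, and let $O_q$ be the set of recorded points. Only countably many positions can occur, so the construction is measurable. The position at any time is determined by the earlier entries. This gives (a), with $\ell_q$ as defined below.

Let $K_q$ be the sum of the numbers $j(z)$ over the entries of $c_q(f)$, and let $K_0=0$. The current class always contains $f$, and (2.3) lowers the value by at least $j(z)h_q$. Therefore
$$\sum_qh_qK_q=2\sum_qh_q(K_q-K_{q-1})\le2L(\mathcal F,\nu).\tag{2.4}$$

For $q-1<t\le q$ and any $z\in S$, compute $j(z)$ from the position just before time $t$, and put
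$$\lambda(t,z)=e\,4^{-j(z)}\mathbf 1\{\Delta(z)>h_q\},\qquad \ell_q=K_q\log4+4\int_0^q\!\!\int\lambda\,d\nu\,dt.$$
At most $K_q$ changes of position have occurred by time $t$, so $\nu(N_j)\le2^j(K_q+1)$. Hence
$$\int4^{-j(z)}d\nu(z)\le\sum_{j\ge0}4^{-j}2^{j+1}(K_q+1)=4(K_q+1),$$
and so
$$\int\lambda(t,z)\,d\nu(z)\le4e\big(K_q+\min(1,\nu\{\Delta>h_q\})\big).$$
Together with (2.4) and $\sum_{q\ge r}h_q=2h_r$, this proves (b).

Since $0\in\mathcal F$, an entry made in pass $q$ has $\Delta(z)>h_q$. Thus, for a record $c=(t_i,z_i,\sigma_i)_{i\le k}$,
$$\exp(\sharp O_q-\ell_q)=w(c):=\prod_{i\le k}\lambda(t_i,z_i)\,\exp\Big(-\int\lambda\,d\omega\Big),$$
where $\omega=dt\otimes2\nu\otimes(\delta_{-1}+\delta_1)$ on $(0,q]\times S\times\{\pm1\}$. Extend $\lambda$ and $w$ to all lists with increasing times, leaving the position unchanged whenever the class in (2.3) is empty.

The points in a record are distinct. So the multivariate Mecke formula bounds the expectation in (c) by
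$$\sum_{k\ge0}\int_{t_1<\dots<t_k}w\,d\omega^k.$$
This is at most 1, because $w$ is the likelihood of a marked point process with conditional intensity $\lambda$. To see it directly, suppose that after any initial list the continuations with at most $k-1$ entries have conditional mass at most 1. Then those with at most $k$ entries have conditional mass at most $e^{-\Lambda(q)}+\int e^{-\Lambda}d\Lambda=1$, where $\Lambda$ is the intensity accumulated after the initial list in the absence of new entries. Induction on $k$ proves (c). ∎

The second game has no splits. It is a continuous version of the Picker-Chooser games of Beck (2002).

**DEFINITION 2.6.** A position of the *sampling game* consists of a finite multiset $W$ of points and a measure $\lambda$. The game starts at $(\emptyset,\nu)$. In each round Builder names a set $A$ with $1\le\lambda(A)<\infty$, and Spoiler adds any point of $A$ to $W$. Then $\lambda$ is replaced by $\lambda-\kappa$, where $\kappa=\lambda(\cdot\cap A)/\lambda(A)$.

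Although Spoiler chooses every point, Builder can force any increasing property that a somewhat smaller random sample is likely to have. For small subgraphs of complete graphs, a result of this kind is due to Nenadov (2023). The use of a potential goes back to Erdős and Selfridge (1973).

**PROPOSITION 2.7.** Let $\nu$ be finite. Let $\mathcal U$ be a measurable family of finite multisets that is closed under adding points. If $\Pr\{Z_{\nu/50}\in\mathcal U\}\ge\frac12$, then Builder can force $W\in\mathcal U$.

PROOF. Let $\delta=1/20$, and put
$$p(W,\lambda)=\frac1\delta\int_0^\delta\Pr\{W+Z_{t\lambda}\in\mathcal U\}\,dt,\qquad \iota(z,\lambda)=p(W+z,\lambda)-p(W,\lambda).$$
Thus $\iota$ is the probability, averaged over $t$, that adding $z$ moves the configuration into $\mathcal U$. Initially $p\ge3/10$.

Suppose that $p(W,\lambda)\ge3/10$ and $W\notin\mathcal U$. The Margulis-Russo formula for Poisson processes gives
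$$\int\iota(z,\lambda)\,d\lambda(z)=\frac1\delta\Pr\{W+Z_{\delta\lambda}\in\mathcal U\}\ge6=\sum_{j\ge1}(j+1)2^{1-j}.$$
So for some $j\ge1$ the set $A=\{z:2^{-j}<\iota(z,\lambda)\le2^{1-j}\}$ has mass $a=\lambda(A)\ge j+1$. Builder names this set.

For $0\le u\le1$, the law of $Z_{t(\lambda-u\kappa)}$ has density $e^{tu}(1-u/a)^{\sharp(Z\cap A)}$ with respect to that of $Z=Z_{t\lambda}$. This density is at most $e^\delta$, so the Margulis-Russo formula gives
$$p(W,\lambda)-p(W,\lambda-\kappa)\le\delta\int_0^1\!\!\int\iota(z,\lambda-u\kappa)\,d\kappa(z)\,du\le\delta e^\delta2^{1-j}<2^{-j-3}.$$
For $u=1$ the density is at least $1/4$ unless $\sharp(Z\cap A)>a$. That event has probability at most $(e\delta)^a\le2^{-j-1}$. Hence every $z\in A$ satisfies
$$\iota(z,\lambda-\kappa)\ge\tfrac14(2^{-j}-2^{-j-1})=2^{-j-3}.$$
Thus $p$ does not decrease, whichever point Spoiler picks, and Builder can continue as long as $W\notin\mathcal U$. Each round removes one unit of mass, so $W\in\mathcal U$ after at most $\nu(S)$ rounds. ∎

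## 3 Results

The proof of the first theorem uses the second sample of Vapnik and Červonenkis (1971) to compare random and nonrandom distances. The approximating functions are chosen at random, as in Audibert and Bousquet (2007). The chain is stopped at a level that depends on the function and on the point, as in the stratification used by Romo (1993).

**THEOREM 3.1.** Let $\nu$ be $\sigma$-finite and nonatomic, and let $\mathcal F$ be a countable class with $\int\min(|f|,f^2)\,d\nu<\infty$ for all $f\in\mathcal F$. Then, with universal constants,
$$E\sup_{f\in\mathcal F}\sum_{z\in Z_\nu}\xi_zf(z)\asymp J(\mathcal F,\nu)+L(\mathcal F,\nu)+M(\mathcal F,\nu).$$

PROOF. The lower bound follows from Lemma 1.2 and Proposition 2.3(a).

For the upper bound, note that $J$, $L$ and $M$ can only decrease when the class or the measure is restricted. By approximation and translation, we may therefore assume the setting of Proposition 2.5, with $h_0$ as large as we wish.

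Divide $\tilde Z$ by fair coin tosses into independent Poisson processes $Z$ and $Z'$, each with intensity $\nu$. Give all points their multipliers. Let $f^*$ be the first maximizer of $\sum_{z\in Z}\xi_zf(z)$ in a fixed ordering of $\mathcal F$, and let $\mu$ be its law. From now on $c_q,O_q,y_q,\ell_q$ refer to $f^*$.

Conditionally on all these variables, draw independent functions $\pi_r$, $r\ge1$, taking the value $g$ with probability
$$\mu(g)\exp\big(I_\mu(f^*,h_r)-\varphi_{h_r}(f^*,g)\big).\tag{3.1}$$
The pair $(f^*,\pi_r)$ is independent of $Z'$. Put $a_q=E\ell_q$ and $b_r=EI_\mu(f^*,h_r)$, and let $\pi_0=0$, $b_0=0$. The relative entropy of (3.1) with respect to $\mu$ is nonnegative, so
$$E\varphi_{h_r}(f^*,\pi_r)\le b_r.\tag{3.2}$$
Since $I_\mu(f,h)$ is nonincreasing in $h$, Proposition 2.5(b) gives
$$\sum_{r\ge1}h_r(a_r+b_r)\le C(J+L+M).\tag{3.3}$$

We shall use one exponential estimate three times. Let $\Gamma(c,g,g')$ be a function of $\tilde Z$, the coins and the multipliers, with $E[e^{\Gamma(c,g,g')}\mid\tilde Z]\le1$ for every record $c$ and all $g,g'$. By (3.1) and Proposition 2.5(c),
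$$E\exp\big(\Gamma(c_q,\pi_r,\pi_{r-1})+\sharp O_q-\ell_q-I_\mu(f^*,h_r)-I_\mu(f^*,h_{r-1})\big)\le1,$$
where the last term is omitted if $r=1$. Jensen's inequality yields
$$E\Gamma(c_q,\pi_r,\pi_{r-1})+E\sharp O_q\le a_q+b_r+b_{r-1}.\tag{3.4}$$
A term $b$ can be omitted when $\Gamma$ does not depend on the corresponding $\pi$. In particular, $E\sharp O_q\le a_q$.

We first estimate distances on $Z$. For $q\ge r\ge1$ let
$$B=\{z\in\tilde Z:|y_q(z)-\pi_r(z)|>2h_q\}.$$
This set is determined by $\tilde Z$, $c_q$ and $\pi_r$. The coins are fair, so (3.4) applies to
$$\Gamma=\log(3/2)\,\sharp(B\cap Z)-\log2\ \sharp(B\cap Z').$$
It gives $E\sharp(B\cap Z)\le C(E\sharp(B\cap Z')+a_q+b_r)$.

Outside $O_q$ we have $|f^*-y_q|\le h_q$. Hence, apart from points of $O_q$, the set $B$ contains $\{|f^*-\pi_r|>3h_q\}$ and is contained in $\{|f^*-\pi_r|>h_q\}$. By the independence of $Z'$ from $(f^*,\pi_r)$,
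$$E\sharp\{z\in Z:|f^*-\pi_r|(z)>3h_q\}\le C\big(E\nu\{|f^*-\pi_r|>h_q\}+a_q+b_r\big).$$
For $\theta=1$ and $\theta=3$,
$$\sum_{q\ge r}4^{r-q}\mathbf 1\{|x|>\theta h_q\}\asymp\min(1,x^2/h_r^2).$$
Summing with these weights and using (3.2), we obtain
$$v_r:=E\sum_{z\in Z}\min\Big(1,\frac{(f^*-\pi_r)^2(z)}{h_r^2}\Big)\le C\Big(b_r+\sum_{q\ge r}4^{r-q}a_q\Big).$$
Since $h_r4^{r-q}=h_q2^{r-q}$, it follows that
$$\sum_{r\ge1}h_rv_r\le C\sum_{r\ge1}h_r(a_r+b_r).\tag{3.5}$$
With the same definition for $r=0$, we have $v_0\le h_0^{-2}\int\Delta^2d\nu$.

We now build the chain. Put $g_0=0$ and $O_0=\emptyset$. For $r\ge1$, let $g_r(z)$ be the point of $[y_r(z)-h_r,y_r(z)+h_r]$ nearest to $\pi_r(z)$. Outside $O_r$ this interval contains $f^*(z)$, so
$$|f^*-g_r|\le\min(2h_r,|f^*-\pi_r|)\quad\text{on }\tilde Z\setminus O_r.\tag{3.6}$$
This also holds for $r=0$. Let $d_r=(g_r-g_{r-1})\mathbf 1_{\tilde Z\setminus O_r}$. Then on $\tilde Z$,
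$$f^*=\sum_{r\ge1}d_r+\sum_{r\ge1}(f^*-g_{r-1})\mathbf 1_{O_r\setminus O_{r-1}}.\tag{3.7}$$

The function $d_r$ is determined by $\tilde Z,c_r,\pi_r,\pi_{r-1}$, and $|d_r|\le6h_r$ for all their possible values. We have $Ee^{t\xi_z}=(1-t^2)^{-1}\le e^{2t^2}$ for $|t|\le\frac12$. So (3.4) applies to
$$\Gamma=\sum_{z\in Z}(t_z\xi_z-2t_z^2),\qquad t_z=\frac{d_r(z)}{12h_r}.$$
By (3.6), $E\sum_Zt_z^2\le C(v_r+v_{r-1})$. Hence
$$E\sum_{z\in Z}\xi_zd_r(z)\le Ch_r(a_r+b_r+b_{r-1}+v_r+v_{r-1}).$$

Finally, (3.4) applies to $\Gamma=\sum_{z\in O_r}(|\xi_z|/2-\log2)$ and gives $E\sum_{O_r}|\xi_z|\le4a_r$. By (3.6), the $r$-th term of the second sum in (3.7) therefore contributes at most $16h_ra_r$ to $E\sum_Z\xi_zf^*(z)$.

We may add these bounds, since the series are dominated by $Ch_0\sum_Z|\xi_z|$. By (3.3) and (3.5),
$$\mathcal X(\mathcal F,\nu)\le C(J+L+M)+Ch_0^{-1}\int\Delta^2d\nu.$$
Let $h_0\to\infty$. ∎

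The next statement should be compared with Theorem 3.1 of Romo (1993). Condition (ii) is the same, and no V-Č property is assumed. If $P$ has atoms, the game is played on $S\times[0,1]$.

**THEOREM 3.2.** Let $\mathcal F\subset\mathcal L_2(P)$ be countable, with finite envelope and $\sup_{\mathcal F}|Pf|<\infty$. Then $\mathcal F$ is Donsker if and only if

(i) $L(\mathcal F,nP)=o(\sqrt n)$, and

(ii) $\mathcal F$ satisfies the majorizing measure condition (1.3).

PROOF. We first show that $t^2P\{\Delta>t\}\to0$ implies
$$M(\mathcal F,nP)+m(\mathcal F,nP)=o(\sqrt n).\tag{3.8}$$
For $M$, substitute $u=s\sqrt n$ and use dominated convergence. For $m$, fix $\eta>0$ and choose $t_0$ with $h^2P\{\Delta\ge h\}\le\eta^2$ for $h\ge t_0$. If $nP\{\Delta\ge h\}\ge2^j$, then $j\le\log_2n$ and $h\le\max(t_0,\eta2^{-j/2}\sqrt n)$. This proves (3.8).

Suppose that $\mathcal F$ is Donsker. Proposition 1.3(a) gives (ii) and (3.8). Cover $\mathcal F$ by $N$ balls $\mathcal F_k$ of $\rho$-radius $\delta$ centered in $\mathcal F$. Then $\mathcal X(\mathcal F_k,nP)\le\mathcal X(\mathcal F_\delta,nP)$, and Proposition 2.3(a) gives
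$$\limsup_nn^{-1/2}L(\mathcal F,nP)\le120\limsup_nn^{-1/2}\mathcal X(\mathcal F_\delta,nP).$$
Letting $\delta\to0$ proves (i).

Conversely, assume (i) and (ii). If $nP\{\Delta>h\}>2$, the same is true for some finite subclass, and one round at level 1 shows that $L(\mathcal F,nP)\ge h$. So for every $\eta>0$ we have $nP\{\Delta>\eta\sqrt n\}\le2$ for large $n$. Thus $t^2P\{\Delta>t\}\to0$, and (3.8) holds.

Choose a finitely valued $\pi:\mathcal F\to\mathcal F$ with $\rho(f,\pi f)\le\delta$, and let $\mathcal F_1,\dots,\mathcal F_N$ be its fibers. Put
$$\mathcal H=\{\pm(f-\pi f):f\in\mathcal F\},\qquad\gamma(\delta)=E\sup_{\mathcal F_\delta}G^P.$$
By Lemma 1.2(c), both $J(\mathcal H,nP)$ and $J(\mathcal F_k,nP)$ are at most $C\sqrt n\,\gamma(\delta)$. Theorem 3.1, (i) and (3.8) give
$$\max_k\mathcal X(\mathcal F_k,nP)\le C\sqrt n\,\gamma(\delta)+o(\sqrt n).$$
The class $\mathcal H$ is a union of $2N$ translates of the classes $\pm\mathcal F_k$, and its oscillation is at most $2\Delta$. By Proposition 2.3(a) and (3.8), $L(\mathcal H,nP)$ satisfies a bound of the same form. By Theorem 3.1, so does $\mathcal X(\mathcal H,nP)$. Since $\gamma(\delta)\to0$, Proposition 1.3(b) completes the proof. ∎

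Following Baraud (2016), call $\mathcal F$ *weak V-Č major* if there is a $d$ such that, for each real $u$, the class $\{\{f>u\}:f\in\mathcal F\}$ shatters no set of more than $d$ points. This includes the V-Č classes of functions in Alexander's theorem and the V-Č major classes. For the latter, the classical sufficient condition is $\int_0^\infty P\{F>t\}^{1/2}dt<\infty$; see van der Vaart and Wellner (1996), Section 2.6.

**COROLLARY 3.3.** Let $\mathcal F\subset\mathcal L_2(P)$ be a countable weak V-Č major class, with $F=\sup_{\mathcal F}|f|$ finite and $\sup_{\mathcal F}|Pf|<\infty$. Then $\mathcal F$ is Donsker if and only if $t^2P\{F>t\}\to0$ and the majorizing measure condition holds.

PROOF. By Proposition 1.3(a) and Theorem 3.2, it remains to show that the tail condition implies (i). After rescaling we may assume $t^2P\{F\ge t\}\le1$ for all $t>0$.

Let $t\ge h$. Points with $F<h/2$ play no part in $N(h,\mathcal F,Z_{sP})$. At points with $h/2\le F\le t$, two values differing by at least $h$ are separated by one of at most $3t/h$ thresholds $lh$, $l\in\mathbf Z$. By Sauer's lemma, each threshold gives at most $(k+1)^d$ patterns on $k$ points. At a point with $F>t$, the integer $\lceil f/h\rceil$ takes at most $4F/h$ values. Therefore
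$$E\log N(h,\mathcal F,Z_{sP})\le\frac{3dt}h\log\big(1+sP\{F\ge h/2\}\big)+s\int_{F>t}\log\frac{4F}h\,dP.$$

Take $h=u\sqrt s$ and $t=hv$, where $v=\max(1,u^{-2/3})$. For fixed $u$, the right side tends to zero as $s\to\infty$. For all $s>0$ it is at most
$$3dv\log(1+4u^{-2})+(uv)^{-2}\big(\log(4v)+\tfrac12\big),$$
which is integrable in $u$ over $(0,\infty)$. Thus
$$s^{-1/2}\int_0^\infty E\log N(h,\mathcal F,Z_{sP})\,dh$$
is bounded and tends to zero as $s\to\infty$. Since $\sum_jj2^{-j/2}<\infty$, Proposition 2.3(b) gives (i). ∎

We finally turn to arbitrary symmetric Lévy measures. For $W=(z_1,\dots,z_k)$, let $\mathcal F|_W\subset\mathbf R^k$ be the trace of the class, and put
$$\beta(W)=\inf\Big\{\gamma_2(T_1)+\sup_{t\in T_2}\|t\|_1:\ \mathcal F|_W\subset T_1+T_2\Big\}.$$
Here $\gamma_2(T_1)$ is the infimum over $\mu$ of (1.3), taken for the set $T_1$, the Euclidean distance and $\delta=\infty$. The theorem of Bednorz and Latała (2014) states that
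$$\beta(W)\asymp b(W):=E\sup_{f\in\mathcal F}\sum_{i\le k}\varepsilon_if(z_i).\tag{3.9}$$
Let $Q(\mathcal F,\nu)$ be the supremum of the numbers $u$ for which Builder can force $\beta(W)\ge u$ in the sampling game.

**THEOREM 3.4.** Let $\nu$ be $\sigma$-finite and nonatomic, and let $\mathcal F$ be a countable class with $\int\min(|f|,f^2)\,d\nu<\infty$ for all $f\in\mathcal F$. Then, with universal constants,
$$E\sup_{f\in\mathcal F}\sum_{z\in Z_\nu}\varepsilon_zf(z)\asymp Q(\mathcal F,\nu)+M(\mathcal F,\nu).$$
In particular, let $\mathcal F\subset\mathcal L_1(P)$ be countable and put $\mathcal G=\{\pm(f-Pf):f\in\mathcal F\}$. Then for every $n$,
$$nE\sup_{f\in\mathcal F}|P_nf-Pf|\asymp Q(\mathcal G,nP)+M(\mathcal G,nP).$$

PROOF. By (3.9) we may replace $\beta$ by $b$ in the definition of $Q$. The function $b$ is increasing and subadditive, and $b(z)=\Delta(z)/2$ for a single point.

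For the lower bound, assume $\mathcal Y<\infty$. Let $W'$ contain each point of $W$ independently with probability $1-e^{-1}$. Let $\Phi(W,\lambda)$ be the expected supremum of the Rademacher sum over $W'+Z_\lambda$. Initially $\Phi=\mathcal Y$.

When Builder names a set, write $Z_\lambda=Z_{\lambda-\kappa}+Z_\kappa$ and keep one point of $Z_\kappa$, if there is one. This gives
$$\int\Phi(W+z,\lambda-\kappa)\,d\kappa(z)\le\Phi(W,\lambda).$$
So Spoiler can keep $\Phi\le\mathcal Y$ throughout the game. By Jensen's inequality, $\Phi(W,\lambda)\ge(1-e^{-1})b(W)$. Hence $Q\le2\mathcal Y$, and Lemma 1.2(a) bounds $M$.

For the upper bound we may take $\nu$ and $\mathcal F$ finite, $Q<\infty$ and $0<M<\infty$. Let $u>Q$. Builder cannot force $b(W)>u$, so Proposition 2.7 gives
$$\Pr\{b(Z_{\nu/50})>u\}<\tfrac12.\tag{3.10}$$
The definition of $M$ gives $\nu\{\Delta>2M\}\le\frac12$. Hence the points with $\Delta>2M$ contribute at most $M$ to $Eb(Z_{\nu/50})$.

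Order the remaining points by independent uniform times. Group them into consecutive blocks, closing a block as soon as its value of $b$ exceeds $u$. Every block has $b\le u+M$. By (3.10), monotonicity and the strong Markov property, the probability that at least $k$ blocks are closed is at most $2^{-k}$. So the expected number of blocks, including the last open one, is at most 2. Subadditivity gives
$$\mathcal Y=Eb(Z_\nu)\le50\,Eb(Z_{\nu/50})\le50(2u+3M).$$
Let $u\downarrow Q$. The last assertion follows by symmetrization and the comparison of sample sizes given after Proposition 1.3. ∎

**REMARKS.** (a) Theorem 3.1 covers integrable processes $\int f\,d\Lambda$, where $\Lambda$ is a symmetric independently scattered random measure without Gaussian part whose Lévy measure is $\tau(dx)k(|r|)dr$ with $k$ completely monotone. By Bernstein's theorem, $k(r)=\int(2s)^{-1}e^{-r/s}\chi(ds)$ for some measure $\chi$ on $(0,\infty)$. One takes $\nu=\tau\otimes\chi$ and the functions $sf(x)$. The tempered stable case $k(r)=r^{-1-p}e^{-r}$, the variance gamma case $k(r)=r^{-1}e^{-r}$ and the stable case with $1<p<2$ are all included, with the same constants.

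(b) Neither $J$ nor $L$ can be dropped from Theorem 3.1. Let $\nu$ be Lebesgue measure on $[0,n]$, $n\ge2$. For the two constant functions 0 and 1, we have $\mathcal X\asymp\sqrt n$, $L\le\log_2n$ and $M=1$. For the indicators of finite unions of rational intervals of total length at most 1, we have $\mathcal X=n/2$, $J\le4$ and $M=1$.

(c) Theorem 3.1 fails if the multipliers are replaced by signs. For the indicators of $N$ disjoint sets of measure 1, with $N$ large, we have $\mathcal Y\asymp\log N/\log\log N$ but $L\ge\lfloor\log_2N\rfloor$. This is why Theorem 3.4 uses another game. That theorem is more general but less explicit, since its payoff does not separate chaining from shattering.
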